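# A Reduction from Public Belief State Self-Play to Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Leading agents for poker-like games search over *public belief states* (PBSs) with a value network trained on the output of their own searches. Existing guarantees for these agents either assume that the network is accurate or replace it with a table. We prove that, under suitable regularization, self-play is no harder than supervised learning. Consider a two-player zero-sum game whose PBS is a pair of ranges. If its regularized value function can be learned efficiently, to inverse-polynomial uniform accuracy, from a teacher who knows it, then an approximate equilibrium can be played in polynomial time with no teacher. The time does not depend on the number of public histories, and no completeness, coverage or gap assumption is needed. The key step corrects an approximate value function to arbitrary accuracy. We show that the minimax-KL objective of Gravel does not permit this step: improving the error by a factor of four can take exponentially many simulator calls, however small the error already is. Adding a little Dirichlet noise to the ranges makes the cost polynomial.

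## 1 Introduction

Expert iteration trains a network to predict the results of searches that are themselves guided by the network [Anthony et al., 2017]. In imperfect-information games the network's input is the public belief state (PBS), the distribution of the hidden information given the public record. ReBeL [Brown et al., 2020] and Student of Games [Schmid et al., 2023] follow this design. So does Gravel [Mohammadpour et al., 2026], which regularizes the game and reports a large saving in training samples.

The guarantees for these systems are of two kinds. The first bounds exploitability in terms of the error of a given value function, as in Corollary 3.3 of Mohammadpour et al. [2026]. The second proves that training converges when an idealized table stores the value of each PBS [Brown et al., 2020]. Neither says whether self-play can find an accurate network efficiently when one exists. There are three obstacles:

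1. A label produced by search is generally no more accurate than the network behind it, and regression can enlarge the uniform error of its labels. The error can therefore grow exponentially with the horizon.
2. Without regularization, the difficulty is unavoidable. Planning takes exponential time even when the optimal value function is exactly linear in known features [Weisz et al., 2022].
3. Regularization removes the difficulty in Markov decision processes (MDPs), where a value error $\epsilon$ costs the policy only $O(\epsilon^2)$ [Foster et al., 2025]. But a decision rule moves the PBS continuously, so PBS search depends on the *slope* of the value function, which is much harder to control.

We show that the third obstacle is real. Under Gravel's objective, no efficient procedure can in general produce labels appreciably better than the network it starts from (Theorem 3.1).

We then remove it by regularizing the beliefs as well as the actions. Mixing a little noise into each range bounds three derivatives of the value function. Search and rollouts can then correct any value function whose error is below an inverse-polynomial threshold (Theorem 3.3).

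Our main result follows: self-play can stand in for the teacher of any uniformly accurate supervised learner, at polynomial cost (Theorem 4.1). To our knowledge, this is the first polynomial-time guarantee that covers both training and play for PBS search with function approximation.

## 2 Background and Notation

We first describe the games and how they are accessed, and then the regularized value function. Logarithms are natural, $\Delta$ is the probability simplex on $[n]$, and $e_s$ is its $s$-th vertex.

### 2.1 Range Games

A *range game* is played on a finite tree of public histories $p$ whose leaves have depth $T$. Each player has a private state in $[n]$. The initial private states are independent, with known laws $x^0,y^0\in\Delta$. At a nonleaf $p$:

- A publicly known player acts. In private state $s$, it chooses among at most $A$ legal actions, where $A\ge2$. The uniform law on these actions is $u_s$.
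- Player 1 pays player 0 an expected reward $R_p(i,j,a)\in[-1,1]$, where $i$ and $j$ are the private states of players 0 and 1.
- A public observation $o$ and the actor's next private state $s'$ are drawn from $K_p(o,s'\mid s,a)$. Play moves to $po$.

Players see and remember the public observations and their own states and actions, and nothing else. An action is public if $o$ records it. The number of possible observations is unrestricted.

Liar's Dice is a range game. Hold'em becomes one if the hands and board are dealt independently and payoffs are multiplied by the likelihood ratio of the true deal, which is bounded by a constant.

The game is accessed through a *simulator*. One call at $p$ does one of three things:

- It returns the actor, the legal actions, and a random table with entries in $[-1,1]$ and mean $R_p$.
- It samples $(o,s')$ for a given $(s,a)$.
- It returns the table $K_p(o,\cdot\mid\cdot,\cdot)$ for a given $o$, as needed for Bayes' rule.

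Simulator calls, real arithmetic and elementary random draws have unit cost. With $U$ the expected total reward, *exploitability* always refers to the original, unregularized game:

$$\mathrm{expl}(\pi_0,\pi_1)=\tfrac12\Big[\sup_{\pi_0'}U(\pi_0',\pi_1)-\inf_{\pi_1'}U(\pi_0,\pi_1')\Big].$$

### 2.2 Regularized Public Belief Values

A PBS is a triple $b=(p,x,y)$ with *ranges* $x,y\in\Delta$. A decision rule $\delta$ gives an action distribution $\delta_s$ for each private state of the actor. If the actor's range is $z$, put

$$z_o(s')=\sum_{s,a}z_s\,\delta_s(a)\,K_p(o,s'\mid s,a).$$

Observation $o$ has probability $\|z_o\|_1$ and leads to the range $z_o/\|z_o\|_1$. We extend functions of a range to nonnegative vectors by homogeneity of degree one.

Fix a temperature $\alpha\in(0,1]$ and a noise level $\sigma\in[0,1)$. Set $V=0$ at leaves. When player 0 acts, define

$$\rho(b;\delta)=\sum_{i,j,a}x_iy_j\delta_i(a)R_p(i,j,a)-\alpha\sum_ix_i\,\mathrm{KL}(\delta_i\|u_i),$$

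$$Q(b;\delta)=\rho(b;\delta)+\sum_oV(po,x_o,y),\qquad W(b)=\max_\delta Q(b;\delta).$$

When player 1 acts, $\delta$ applies to $y$, the KL term is added, and $W$ is a minimum. In both cases,

$$V(p,x,y)=\mathbb E\,W\big(p,\,(1-\sigma)x+\sigma X,\,(1-\sigma)y+\sigma Y\big),\tag{1}$$

where $X$ and $Y$ are independent $\mathrm{Dirichlet}(5,\dots,5)$ vectors. For $\sigma=0$, $V$ is the minimax-KL value [Perolat et al., 2021] used by Gravel.

**Definition 2.1 (Smoothness).** Let $L\ge T$. We call $V$ *$L$-smooth* if, with $p$ and either range fixed, it is $C^3$ in the other range on $\Delta$, and

$$|D^kV[h_1,\dots,h_k]|\le L\,\|h_1\|_1\cdots\|h_k\|_1$$

for $k=1,2,3$ and all vectors $h_l$ whose entries sum to zero.

**Definition 2.2 (Oracle).** An *$\epsilon$-oracle* is a program, possibly randomized and stateful, that answers each query $b$ with a number. Conditional on everything before the call, the expected distance of that number from $V(b)$ is at most $\epsilon$. Leaves are answered exactly.

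A value network with uniform error $\epsilon$ is an $\epsilon$-oracle.

## 3 Correction of Approximate Values

To keep training errors from compounding, we want labels that are much more accurate than the network used to compute them. Gravel's objective does not allow this.

**Theorem 3.1 (No Correction Without Noise).** *Let $\sigma=0$, let $r\ge1$ be an integer, and let $0<\epsilon\le1/16$ and $\alpha\le1/(16(r+2)\log(16r))$. There is a family of range games with $T=r+2$ and $n,A\le16r+1$, and a single function $\hat V$, with the following properties.*

1. *In every game of the family, $|\hat V-V|\le\epsilon$ at every PBS.*
2. *Any algorithm that knows $\hat V$ and makes fewer than $2^r$ simulator calls misses the root value by more than $\epsilon/4$, with probability at least $1/2$, in some game of the family.*

*Proof sketch.* A type of mass $\epsilon$ faces a control problem whose value encodes a recursively shared secret. The opponent neutralizes this type when it becomes more common, so the secret changes $V$ by at most $\epsilon$ at any belief. The full proof is in Appendix B. □

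Taking $\epsilon=2^{-\sqrt r}$ rules out correction in time polynomial in $T,n,A,1/\alpha$ and $1/\epsilon$, even from a superpolynomially small initial error. The example relies on a value function that bends sharply on the scale $\epsilon$. Noise prevents this, as we prove in Appendix A.

**Proposition 3.2 (Noise Gives Smoothness).** *If $\sigma>0$, then $V$ is $L$-smooth with $L=T(10n/\sigma)^3$.*

From here on, assume that $V$ is $L$-smooth. This covers every range game with $\sigma>0$, and it covers Gravel's own objective whenever its value function is smooth. Define the threshold

$$\epsilon_*=\Big(\frac{\alpha}{1060\,nATL^2}\Big)^6.$$

**Theorem 3.3 (Value Correction).** *For every $0<\eta<\epsilon_*$, an $\epsilon_*$-oracle can be turned into an $\eta$-oracle. Answering a query $b$ takes at most $\eta^{-35}$ calls to the given oracle, all at PBSs strictly deeper than $b$, and $\mathrm{poly}(n,A)\,\eta^{-35}$ other operations.*

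*Proof sketch.* Smoothness turns value error $\epsilon$ into slope error $O(\epsilon^{2/3})$. The curvature of the KL term squares this, so a searched decision rule loses $O(\epsilon^{4/3})$. Rollouts inherit only these losses. Below the threshold, they improve $\epsilon$ to $\epsilon^{7/6}$, and the construction can be nested. The full proof is in Appendix C. □

An accurate oracle also suffices for play.

**Theorem 3.4 (Safe Play).** *Given an $\eta$-oracle with $\eta\le\epsilon_*$, there are policies that make at most $6nA\eta^{-2}$ oracle calls per step, use $\mathrm{poly}(n,A,1/\eta)$ other operations per step, and satisfy*

$$\mathrm{expl}\le40\,nTL^{3/2}\alpha^{-1/4}\eta^{1/6}+\alpha T\log A+4\sigma T^2.$$

*Proof sketch.* The values that one search guarantees against the opponent's private states form an approximate supporting hyperplane of $V$. A smooth function has essentially one such hyperplane at an interior point. Hence each search honors the values on which the previous search relied. The full proof is in Appendix D. □

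## 4 From Supervised Learning to Self-Play

We treat the learner as a black box.

**Definition 4.1 (Learner).** Let $f$ be a function on a set $\mathcal B$ of PBSs. A *$(D,\tau,C)$-learner* for $f$ is a program that answers a sequence of queries in $\mathcal B$, spending time at most $C$ on each. At any moment it may ask a teacher for a label at any point of $\mathcal B$. Provided all labels are within $\tau$ of $f$, it asks for at most $D$ labels in total, and all its answers are within $\epsilon_*/2$ of $f$.

One example collects $D$ labels and fits a uniformly accurate network. Another asks for a label only when it is uncertain. For a randomized learner, its failure probability adds to that of the reduction.

For $\lambda\in[0,1]$, let $V^\lambda$ be the value function with all rewards multiplied by $\lambda$. For $\lambda>0$, this is $\lambda$ times the value at temperature $\alpha/\lambda$. Raising $\lambda$ from 0 to 1 therefore anneals the temperature down to $\alpha$.

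**Theorem 4.1 (Self-Play Replaces the Teacher).** *Suppose that one of the following is given.*

- *(Fixed temperature.) For each depth $t<T$, a $(D,\tau,C)$-learner for $V$ on the PBSs of depth $t$.*
- *(Annealing.) For each $k=1,\dots,J$, where $J=\lceil2T/\epsilon_*\rceil$, a $(D,\tau,C)$-learner for $V^{k/J}$ on all PBSs. Each $V^{k/J}$ is assumed $L$-smooth.*

*Let $\beta\in(0,1]$. Using only the simulator and the learners, with no teacher, one can play with*

$$\mathrm{expl}\le\beta+\alpha T\log A+4\sigma T^2.$$

*One can also evaluate $V$ at any PBS to within $\beta$ with probability at least $1-\beta$. The time for a game or an evaluation, including all training, is polynomial in $T,n,A,L,D,C,1/\alpha,1/\tau$ and $1/\beta$.*

*Proof sketch.* Theorem 3.3 answers each label request, using the deeper learners or the learner from the previous temperature as its oracle. Every label is corrected to the same tolerance $\tau$, so errors do not accumulate. The full proof is in Appendix E. □

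With $\alpha=\beta/(3T\log A)$ and $\sigma=\beta/(12T^2)$, the exploitability is below $2\beta$. Proposition 3.2 then supplies all the smoothness assumptions with a polynomial $L$, and learnability is the only hypothesis left.

**Corollary 4.2 (Linear Value Functions).** *Let $\phi(b)\in\mathbb R^d$ be polynomial-time computable features with $\|\phi(b)\|_2\le1$, and let $B\ge1$. There is a bound $D=O(d\log(B/\epsilon_*))$ for which the following holds. Suppose each depth $t$ has an unknown $\theta_t$ with $\|\theta_t\|_2\le B$ and*

$$|V(b)-\langle\theta_t,\phi(b)\rangle|\le\frac{\epsilon_*}{12\sqrt D}$$

*at all PBSs $b$ of that depth. Then the conclusions of Theorem 4.1 hold in time polynomial in $T,n,A,L,d,\log B,1/\alpha$ and $1/\beta$.*

**The temperature must be positive.** Weisz et al. [2022, Theorem 1.1] consider MDPs with deterministic transitions, random rewards in $[0,1]$, at least $\min(d^{1/4},T^{1/2})$ actions, and an optimal value function that is exactly linear in $d$ bounded features with bounded coefficients. They show that planning to constant accuracy needs $2^{\Omega(\min(d^{1/4},T^{1/2}))}$ queries. These MDPs are range games with $n=1$, so Corollary 4.2 has no analog at $\alpha=0$.

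**Average accuracy is not enough.** Consider a one-player binary tree with a single rewarding leaf. At each depth, $V$ vanishes at all but one node, so it is easy to learn on average under any distribution. Finding the leaf still takes $2^{\Omega(T)}$ calls.

## 5 The Algorithm

**Search.** The input is a PBS $(p,x,y)$ and an $\epsilon$-oracle with $\epsilon\le1/8$. Draw $X,Y$ as in (1), and let $\tilde b=(p,\tilde x,\tilde y)$ be the perturbed PBS. Put $N=\lceil\epsilon^{-2}\rceil$ and $h=\epsilon^{1/3}$, and start from the uniform rule $\delta^1$. Actor states of zero mass are skipped and stay uniform. In iteration $k=1,\dots,N$, do the following for every other actor state $s$ and legal action $a$.

1. Sample $(o,s')\sim K_p(\cdot\mid s,a)$, and form the PBS reached from $\tilde b$ under $\delta^k$ and $o$. Let $z$ be the updated range.
2. Let $\hat g(\lambda)$ be the oracle's answer at that PBS with $z$ replaced by $(1-\lambda)z+\lambda e_{s'}$. Compute
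$$\hat v=\hat g(0)+\frac{-3\hat g(0)+4\hat g(h)-\hat g(2h)}{2h},\quad\text{clipped to }[-3L,3L].$$
3. Let $\hat q^k_s(a)$ be $\hat v$ plus a sampled reward for $(s,a)$, averaged over the other player's range.

Then set

$$\delta_s^{k+1}(a)\propto\exp\Big(\pm\frac1{k\alpha}\sum_{l\le k}\hat q_s^l(a)\Big),$$

with the plus sign for player 0. This is magnetic mirror descent [Sokota et al., 2023a] with proximal weight $\alpha(k-1)$. Search returns $\tilde b$ and $\delta=\delta^k$ for a uniformly random $k\in[N]$.

**Rollouts.** A rollout runs Search, records $\rho(\tilde b;\delta)$ using a fresh reward table, samples the next PBS from $\tilde b$ under $\delta$, and repeats until a leaf. It returns the sum of the recorded terms.

**Play.** Player 0 maintains a PBS, starting from $x^0$ and $y^0$. At every step it does the following.

1. It replaces $y$ by $y'=(1-\gamma)y+\gamma\mathbf 1/n$, where $\gamma=(530L^2\eta^{2/3}/\alpha)^{1/4}$.
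2. It privately runs Search with the $\eta$-oracle.
3. If it is the actor, it samples an action from $\delta$ at its true private state.
4. On seeing $o$, it updates $\tilde b$ using $\delta$, whichever player acted.

Player 1 plays symmetrically.

## 6 Related Work

DeepStack [Moravčík et al., 2017], Student of Games and Gravel bound exploitability in terms of an assumed value error. Kovařík et al. [2023] characterize the value functions that make depth-limited solving sound. Sokota et al. [2023b] show that regularization makes exact PBS solving safe, and Mohammadpour et al. [2026] extend this to approximate solving. We use their quadratic growth argument (Lemma C.6), and we take the use of a random iterate from ReBeL. Learning guarantees that do not generalize across information states [Bai et al., 2022, Fiegel et al., 2023] scale with the number of such states.

The closest result is that of Foster et al. [2025], who show that an MDP with a linear optimal KL-regularized action-value function is learnable with resets. Grill et al. [2019] had earlier exploited the smoothness of regularized backups for planning in MDPs and turn-based games. Both works concern observed states, and Theorem 3.1 shows that their second-order error bounds do not survive hidden information.

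Several other ideas have earlier sources. Boosting a coarse approximation into an accurate one goes back to Sinclair and Jerrum [1989], and Rohatgi et al. [2025] apply it to value-guided generation. Simulating a teacher from learned solutions to smaller instances appears in Impagliazzo and Wigderson [2001]. Learners that ask when uncertain are due to Li et al. [2008], and our linear learner is standard [Lattimore et al., 2020, Yin et al., 2022]. Smoothing by random perturbation is also standard [Duchi et al., 2012]. Our lower bound combines secret sharing [Shamir, 1979] with the soundness argument of the sum-check protocol [Lund et al., 1992].

## 7 Conclusion and Future Work

When both actions and ranges are regularized, a PBS value function that can be learned from a teacher can also be learned by self-play, with polynomial overhead. Regularizing actions alone does not support the correction step behind this reduction.

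The result has limits. Our exponents are far too large for practice. The learnability hypothesis concerns the regularized value function and requires uniform accuracy. The algorithm differs from Gravel in its noise, its rollout labels and its random iterate. Theorem 3.1 rules out correction at $\sigma=0$, but not every other route to a training guarantee. Finally, games whose public signals depend jointly on both private states remain open.

## A Properties of the Value Function

The first lemma is the regularized form of a standard fact [Wiggers et al., 2016].

**Lemma A.1.** *$V$ and $W$ are continuous, concave in $x$, convex in $y$, and bounded by $T$ in absolute value.*

*Proof.* Use backward induction, and suppose player 0 acts. The other case is symmetric.

In the variables $\xi(i,a)=x_i\delta_i(a)$, the expected reward and the vectors $x_o$ are linear, and $\sum_ix_i\mathrm{KL}(\delta_i\|u_i)$ is convex. The homogeneous extension of a concave function is concave, so $Q$ is concave in $\xi$. Maximizing subject to $\sum_a\xi(i,a)=x_i$ gives a concave function of $x$. For fixed $\delta$, $Q$ is convex in $y$, and so is its maximum over $\delta$.

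Continuity follows from compactness of the set of rules. The KL term never helps the actor and vanishes at the uniform rule, so each step raises the bound on the absolute value by at most one. Equation (1) preserves all four properties. □

*Proof of Proposition 3.2.* Assume $n\ge2$, since otherwise there is nothing to prove. On the hyperplane $\sum_iz_i=1$, the Dirichlet density $f(z)\propto\prod_i\max(z_i,0)^4$ is $C^3$ with compact support. Fix $p$ and $y$, and let $\bar W$ be $W$ averaged over $Y$. Then

$$V(x)=\int_\Delta\bar W(z)\,\sigma^{1-n}f\Big(\frac{z-(1-\sigma)x}{\sigma}\Big)\,dz.$$

For $k\le3$ and $z$ in the interior of $\Delta$, the product rule gives

$$|D^kf(z)[h_1,\dots,h_k]|\le f(z)\prod_{l\le k}\sum_i\frac{4|h_l(i)|}{z_i}.$$

Each $X_i$ is $\mathrm{Beta}(5,5n-5)$, so $\mathbb EX_i^{-3}=(5n-1)(5n-2)(5n-3)/24\le(5n/2)^3$. By the inequalities of Hölder and Minkowski, the right side integrates to at most $(10n)^k\prod_l\|h_l\|_1$. Differentiating under the integral and using $|\bar W|\le T$ gives the claim for $x$. The argument for $y$ is the same. □

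**Values of private states.** Suppose $V$ is $L$-smooth. Fix $p$ and one range, write $V(z)$ for the dependence on the other, and define

$$v_s(z)=V(z)+DV(z)[e_s-z].$$

Then $\langle z,v(z)\rangle=V(z)$. By Lemma A.1 and homogeneity, for every $z'\ge0$,

$$\langle z',v(z)\rangle\ge V(z')\ \text{ for player 0's range},\qquad\langle z',v(z)\rangle\le V(z')\ \text{ for player 1's range}.\tag{2}$$

Since $Dv_s(z)[h]=D^2V(z)[h,e_s-z]$, we also have, for $z,z'\in\Delta$,

$$|v_s(z)|\le3L,\qquad|v_s(z)-v_s(z')|\le2L\|z-z'\|_1.\tag{3}$$

## B Proof of Theorem 3.1

*The games.* Choose a prime $m$ with $8r<m\le16r$. Player 1's private state plays no role. Player 0's private states are $\mathbb F_m\cup\{\bot\}$. It starts in state $0$ with probability $\epsilon$, and in $\bot$ otherwise.

Player 0 takes the first $r$ steps. In each, the observation $o$ is uniform on $\mathbb F_m\setminus\{0\}$. In state $c\in\mathbb F_m$, the player chooses $a\in\mathbb F_m$ and moves to $c+ao$. State $\bot$ has one action and does not change.

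A game of the family is specified by a secret $z_\varnothing\in\{0,1\}$ and a slope $a_p\in\mathbb F_m$ for each history of depth less than $r$. These define labels $z_{po}=z_p+a_po$.

At a history $p$ of depth $r$, player 0 has one action and keeps its state. The observation is *claim* with probability 1 in state $z_p$, with probability $\epsilon$ in state $\bot$, and with probability 0 in other states. Otherwise it is *none*, which is followed by one idle step.

After *claim*, player 1 guesses whether the state is $\bot$. Player 0 receives $\mathbf 1\{\text{wrong guess}\}-c_\alpha$, where

$$c_\alpha=\min_{\pi\in[0,1]}\big\{\pi+\alpha\,\mathrm{KL}(\pi\|\tfrac12)\big\}\in[0,\alpha\log2]$$

and $\mathrm{KL}$ is here the binary divergence. There are no other rewards.

*The last step.* Let $\psi(\xi,\omega)$ be the value after *claim* when $\mathbb F_m$ has weight $\xi$ and $\bot$ has weight $\omega$. Writing $\pi$ for the probability of guessing the less likely alternative,

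$$\psi(\xi,\omega)=\min(\xi,\omega)+\min_\pi\big\{\pi|\xi-\omega|+\alpha(\xi+\omega)\mathrm{KL}(\pi\|\tfrac12)\big\}-c_\alpha(\xi+\omega).$$

The middle term lies in $[0,c_\alpha(\xi+\omega)]$. Hence

$$\min(\xi,\omega)-\alpha(\xi+\omega)\log2\le\psi(\xi,\omega)\le\min(\xi,\omega).\tag{4}$$

Also $\psi\ge0$, because $\psi$ is concave and homogeneous, and $\psi(1,0)=\psi(0,1)=0$.

*The function $\hat V$.* At depth $r$, we have $V=\psi(x_{z_p},\epsilon x_\bot)\in[0,\epsilon]$. By backward induction, $V\in[0,\epsilon]$ at every PBS of depth at most $r$. Set $\hat V=0$ at these PBSs and $\hat V=V$ at deeper ones. The deeper values are the same in all games of the family. This proves the first claim.

*The root value reveals the secret.* If $z_\varnothing=0$, choosing $a_p$ at each $p$ keeps the state equal to the label. The total KL cost is $\epsilon\alpha r\log m$. By (4), the root value is at least

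$$\epsilon(1-\epsilon)-2\epsilon\alpha\log2-\epsilon\alpha r\log m\ge7\epsilon/8.$$

Now suppose $z_\varnothing=1$. If $c\ne z_p$, then for any action $a$, the equation $c+ao=z_p+a_po$ has at most one solution $o$. So a player starting in state $0$ matches the label at depth $r$ with probability at most $r/(m-1)\le1/8$. By (4), the root value is at most $\epsilon/8$. An estimate within $\epsilon/4$ therefore determines the secret.

*Few calls reveal nothing.* Draw the secret and the slopes independently and uniformly. Only calls at depth $r$ depend on these draws, and a call at $p$ depends only on $z_p$.

We claim that for a node $k$ levels above depth $r$, any fixed set of fewer than $2^k$ depth-$r$ labels below it has a joint law that does not depend on the node's label. For $k=0$ the set is empty. For $k\ge1$, at most one child has $2^{k-1}$ or more members of the set below it. Given the children's labels, their subtrees are independent. By induction, the conditional law of the set therefore depends on the label of at most one child. That label is $z_p+a_po$ with $o\ne0$, so it is uniform whatever $z_p$ is. This proves the claim.

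Fix the algorithm's randomness and the simulator's sampling randomness. A transcript of fewer than $2^r$ adaptively requested labels occurs exactly when a fixed set of labels takes specified values. Its probability is thus the same for both secrets. The algorithm identifies the secret with probability at most $1/2$ on average, and hence in some game of the family. □

## C Proof of Theorem 3.3

We bound the error in the action values, then the loss of one search, and then the error of rollouts.

Suppose player 0 acts; for player 1, reverse the signs. In Steps 1 and 2, we condition on everything before the search and on $X,Y$. For a difference $d$ of decision rules, write $\|d\|=\sum_s\tilde x_s\|d_s\|_1$.

### C.1 Step 1: from values to action values

Let $x_o^k$ be the normalized range after $o$ under $\delta^k$. For states $s$ of positive mass, define

$$q_s^k(a)=\sum_j\tilde y_jR_p(s,j,a)+\sum_{o,s'}K_p(o,s'\mid s,a)\,v_{s'}(po,x_o^k,\tilde y),$$

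where $v$ refers to the actor's range. The required ranges exist because $\delta^k$ has full support. Put

$$F_k(\delta)=\sum_s\tilde x_s\big[\langle q_s^k,\delta_s\rangle-\alpha\,\mathrm{KL}(\delta_s\|u_s)\big].$$

By (2), $F_k(\delta)\ge Q(\tilde b;\delta)$, with equality at $\delta^k$.

The function $g(\lambda)=V((1-\lambda)z+\lambda e_{s'})$ satisfies $g(0)+g'(0)=v_{s'}(z)$ and $|g'''|\le8L$. By Taylor's theorem, the difference formula in Search has truncation error at most $8Lh^2$. The oracle adds expected error at most $\epsilon+4\epsilon/h$. By (3), clipping cannot increase the error. Therefore

$$\big|\mathbb E[\hat q_s^k(a)\mid\text{earlier iterations}]-q_s^k(a)\big|\le\zeta:=13L\epsilon^{2/3},\qquad|\hat q_s^k(a)|\le4L.\tag{5}$$

### C.2 Step 2: the loss of one search

**Lemma C.1.** *For every fixed rule $\delta^\circ$,*

$$\mathbb E\,\frac1N\sum_k\big[F_k(\delta^\circ)-F_k(\delta^k)\big]\le\frac{96L^2\epsilon^{4/3}}\alpha+\zeta\,\mathbb E\,\frac1N\sum_k\|\delta^\circ-\delta^k\|.\tag{6}$$

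*The returned rule $\delta$ satisfies $\mathbb E\,|W(\tilde b)-Q(\tilde b;\delta)|\le530L^2\epsilon^{4/3}/\alpha$.*

*Proof.* Fix $s$ and drop it from the notation. Let

$$\Lambda(q)=\alpha\log\sum_au(a)e^{q(a)/\alpha}=\max_d\{\langle q,d\rangle-\alpha\,\mathrm{KL}(d\|u)\}.$$

Its second derivative in a direction $q'$ is a variance of $q'$ divided by $\alpha$, so it is at most $\|q'\|_\infty^2/\alpha$.

Let $\bar q^k$ be the mean of $\hat q^1,\dots,\hat q^k$, with $\bar q^0=0$. Then $\delta^k=\nabla\Lambda(\bar q^{k-1})$ and $\|\bar q^k-\bar q^{k-1}\|_\infty\le8L/k$. Hence

$$\begin{aligned}k\Lambda(\bar q^k)&\le k\Lambda(\bar q^{k-1})+\langle\delta^k,\hat q^k-\bar q^{k-1}\rangle+\frac{32L^2}{\alpha k}\\&=(k-1)\Lambda(\bar q^{k-1})+\langle\delta^k,\hat q^k\rangle-\alpha\,\mathrm{KL}(\delta^k\|u)+\frac{32L^2}{\alpha k}.\end{aligned}$$

Sum over $k$ and use the variational formula for $\Lambda(\bar q^N)$. The average regret for the payoffs $\langle\hat q^k,\cdot\rangle-\alpha\mathrm{KL}(\cdot\|u)$ is at most $32L^2(1+\log N)/(\alpha N)$. Since $1+\log N\le3N^{1/3}$, this is at most $96L^2\epsilon^{4/3}/\alpha$. Weighting by $\tilde x_s$, taking expectations and applying (5) gives (6).

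Now let $\delta^\circ$ maximize $Q(\tilde b;\cdot)$, and put $\ell_k=W(\tilde b)-Q(\tilde b;\delta^k)$. By Step 1, $\ell_k\le F_k(\delta^\circ)-F_k(\delta^k)$. KL is 1-strongly convex in the $\ell_1$ norm, and the rest of $Q$ is concave in the rule. So

$$\ell_k\ge\frac\alpha2\sum_s\tilde x_s\|\delta_s^\circ-\delta_s^k\|_1^2\ge\frac\alpha2\|\delta^\circ-\delta^k\|^2.$$

It follows that $\zeta\|\delta^\circ-\delta^k\|\le\ell_k/2+\zeta^2/\alpha$. Substituting into (6) and rearranging,

$$\mathbb E\,\frac1N\sum_k\ell_k\le\frac{192L^2\epsilon^{4/3}+2\zeta^2}{\alpha}=\frac{530L^2\epsilon^{4/3}}\alpha.\qquad\square$$

### C.3 Step 3: rollouts and nesting

Let $\epsilon\le\epsilon_*$. At a rollout step from a PBS $b$, the recorded term plus $V$ at the next PBS has conditional expectation $\mathbb E\,Q(\tilde b;\delta)$. By (1) and Lemma C.1, this is within $530L^2\epsilon^{4/3}/\alpha$ of $V(b)$. Telescoping, each rollout has bias at most

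$$530\,TL^2\epsilon^{4/3}/\alpha\le\epsilon^{7/6}/2,$$

conditional on all earlier rollouts.

A return is bounded by $G=T(1+\log A)$ in absolute value. Average $M=\lceil4G^2\epsilon^{-7/3}\rceil$ rollouts. Their deviations from their conditional means are martingale differences, so they add expected error at most $G/\sqrt M\le\epsilon^{7/6}/2$.

We have built an $\epsilon^{7/6}$-oracle from an $\epsilon$-oracle. All its calls are at strictly deeper PBSs, and their number per query is at most

$$3nATNM\le30\,nATG^2\epsilon^{-13/3}\le\epsilon^{-5}.$$

Iterate with $\epsilon_k=\epsilon_*^{(7/6)^k}$, stopping at the first $m$ with $\epsilon_m\le\eta$. Then $m\ge1$ and $\epsilon_{m-1}>\eta$. Since $\sum_{l\ge0}(6/7)^l=7$, the number of calls to the original oracle is at most

$$\prod_{k<m}\epsilon_k^{-5}\le\epsilon_{m-1}^{-35}\le\eta^{-35}.$$

The calls at all levels together number at most twice this bound, and each is accompanied by $\mathrm{poly}(n,A)$ other operations. □

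## D Proof of Theorem 3.4

We analyze player 0's policy from Section 5. Put $\kappa=530L^2\eta^{2/3}/\alpha<1$, so that $\gamma=\kappa^{1/4}$. Write $w_j(b)$ for the value of player 1's private state $j$, as defined in Appendix A.

*A noisy game.* First modify the game. At each step, after Search draws $X$ and $Y$, each player's private state is independently redrawn with probability $\sigma$, from $X$ or $Y$ respectively. Let player 1 see $X$, $Y$ and all the randomness of earlier searches, but not the rest of the current search.

Given this information and player 1's own history, player 0's private state is distributed according to the maintained range. This follows by induction. Search does not read the private state, redrawing changes $x$ to $\tilde x$, player 1's moves carry no further information about the state, and player 0's moves are handled by Bayes' rule.

Let $j_t$ be player 1's state and $b_t$ the maintained PBS at the start of step $t$. We use the potential $w_{j_t}(b_t)$. It starts with mean $V(b_0)$ and ends at zero. Fix a step and condition on the past.

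*What one search guarantees.* Given $X$ and $Y$, we construct a vector $g$ with three properties:

1. If player 1's state after redrawing is $j$, the expected unregularized reward plus the next potential is at least $g_j-\alpha\log A$.
2. $\langle y'',g\rangle\le W(p,\tilde x,y'')$ for all $y''\in\Delta$.
3. $\langle\tilde y,g\rangle\ge W(\tilde b)-\kappa$.

If player 0 acts, let

$$g_j=\mathbb E\Big[\rho(p,\tilde x,e_j;\delta)+\sum_o\|\tilde x_o\|_1\,w_j\big(po,\tilde x_o/\|\tilde x_o\|_1,\tilde y\big)\Big],$$

with the expectation over the search and the sum over observations of positive probability. Property 1 holds because $\rho$ subtracts a nonnegative penalty. By (2), $\langle y'',g\rangle\le\mathbb E\,Q(p,\tilde x,y'';\delta)$, with equality at $\tilde y$. This gives property 2, and Lemma C.1 gives property 3.

If player 1 acts, then $\tilde y$ has full support, so $q_j^k$ is defined for every $j$. Let

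$$\bar q=\mathbb E\,\frac1N\sum_kq^k,\qquad g_j=\min_d\{\langle\bar q_j,d\rangle+\alpha\,\mathrm{KL}(d\|u_j)\}.$$

Player 1 does not see the search. So action $a$ yields expected reward plus next potential equal to $\bar q_j(a)\ge g_j-\alpha\log A$, which is property 1. By (2), for every rule $\delta'$ and every $k$,

$$\sum_jy''_j\big[\langle q_j^k,\delta'_j\rangle+\alpha\,\mathrm{KL}(\delta'_j\|u_j)\big]\le Q(p,\tilde x,y'';\delta').$$

Averaging and minimizing over $\delta'$ gives property 2. For property 3, apply (6), with signs reversed, to the rule $\delta^\circ$ that attains the minima defining $g$. Since $F_k(\delta^k)=Q(\tilde b;\delta^k)\ge W(\tilde b)$,

$$\langle\tilde y,g\rangle=\mathbb E\,\frac1N\sum_kF_k(\delta^\circ)\ge W(\tilde b)-\frac{96L^2\eta^{4/3}}\alpha-26L\eta^{2/3}\ge W(\tilde b)-\kappa.$$

*Comparison with the potential.* Average over the noise by setting

$$f_j=\mathbb E_{X,Y}\big[(1-\sigma)g_j+\sigma\langle Y,g\rangle\big].$$

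By (1) and properties 2 and 3,

$$\langle y'',f\rangle\le V(p,x,y'')\quad\text{for all }y''\in\Delta,\qquad\langle y',f\rangle\ge V(p,x,y')-\kappa.$$

Let $c=f-w(p,x,y')$, so that $\langle y',c\rangle\ge-\kappa$. Take $y''=(1-\sqrt\kappa)y'+\sqrt\kappa\,e_j$. Smoothness gives $V(p,x,y'')\le\langle y'',w(p,x,y')\rangle+2L\kappa$. Therefore

$$(1-\sqrt\kappa)\langle y',c\rangle+\sqrt\kappa\,c_j\le2L\kappa,$$

and so $c_j\le3L\sqrt\kappa$ for every $j$. Combining these upper bounds with $\langle y',c\rangle\ge-\kappa$ gives $y'_jc_j\ge-4L\sqrt\kappa$. Since $y'_j\ge\gamma/n$, we get $c_j\ge-4nL\gamma$.

By (3), replacing $y$ by $y'$ changes $w_j$ by at most $4L\gamma$. Hence $f_j\ge w_j(p,x,y)-8nL\gamma$. By property 1,

$$\mathbb E\big[\text{reward}+w_{j_{t+1}}(b_{t+1})\mid\text{past}\big]\ge w_{j_t}(b_t)-8nL\gamma-\alpha\log A.$$

Summing over steps, player 0 earns at least $V(b_0)-8nTL\gamma-\alpha T\log A$ against every opponent in the noisy game.

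*Returning to the original game.* Extend any original-game opponent arbitrarily to the noisy game, and couple the two plays until the first redraw. A redraw occurs with probability at most $2\sigma T$, and total rewards differ by at most $2T$. So the guarantee drops by at most $4\sigma T^2$. The Bayes updates remain well defined almost surely, since the original game is the noisy game conditioned on having no redraws, an event of positive probability.

The symmetric argument bounds what player 1's policy concedes by $V(b_0)$ plus the same three terms. Subtracting the two guarantees and using $8\cdot530^{1/4}\le40$ proves the theorem. □

## E Proofs for Section 4

*Proof of Theorem 4.1.* At fixed temperature, answer each label request at depth $t$ by Theorem 3.3, using the deeper learners as the oracle.

For annealing, backward induction gives $V^0=0$ and $|V^\lambda-V^{\lambda'}|\le T|\lambda-\lambda'|$. Take learner 0 to be the zero function. Answers within $\epsilon_*/2$ of $V^{(k-1)/J}$ are within $\epsilon_*$ of $V^{k/J}$. So we answer the requests of learner $k$ by Theorem 3.3 in the rescaled game, using learner $k-1$ as the oracle.

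In both cases, no learner is called while it waits for a label. Let $S=TD$ in the first case and $S=JD$ in the second. Compute labels at accuracy

$$\eta_1=\min\{\epsilon_*/2,\ \beta\tau/(4TS)\}.$$

For play or evaluation, apply Theorem 3.3 to the learners for $V$ at an inverse-polynomial accuracy $\eta_2<\epsilon_*$. Choose it so that $\eta_2\le\beta^2/2$ and the first term in Theorem 3.4 is at most $\beta/2$. If a learner requests more than $D$ labels, stop and act arbitrarily.

*Correctness.* Consider an ideal run in which each label is clipped to within $\tau$ of its true value before delivery. In that run, every learner is always accurate and at most $S$ labels are requested. Theorems 3.3 and 3.4 therefore apply. By Markov's inequality, each label needs clipping with probability at most $\eta_1/\tau$.

The real and ideal runs agree until the first clipping, so they differ with probability at most $\beta/(4T)$. This changes any expected payoff by at most $\beta/2$, which gives the exploitability bound. An evaluation errs by more than $\beta$ with probability at most $\eta_2/\beta+\beta/(4T)\le\beta$.

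*Time.* Charge each learner query to the label, move or evaluation that issued it directly. A label issues at most $\eta_1^{-35}$ queries. Any labels that those queries trigger are counted separately among the $S$ labels. Training therefore takes time at most $S\eta_1^{-35}(C+\mathrm{poly}(n,A))$ in total. A game adds at most $6nAT\eta_2^{-37}(C+\mathrm{poly}(n,A))$, and an evaluation adds less. □

*Proof of Corollary 4.2.* We construct a learner for one depth. Let $\mu=(\epsilon_*/4B)^2$ and $\tau=\epsilon_*/(12\sqrt D)$. Maintain $\Sigma=\mu I+\sum_l\phi_l\phi_l^\top$ over the labeled points, whose labels are $Y_l$.

On a query with features $\phi$, request its label if $\phi^\top\Sigma^{-1}\phi>1$. After any update, $\phi^\top\Sigma^{-1}\phi\le1$. Answer $\phi^\top\Sigma^{-1}\sum_l\phi_lY_l$.

Each request at least doubles $\det\Sigma$. After $k$ requests we therefore have $2^k\le(1+k/(d\mu))^d$, which gives $k\le D$ for some $D=O(d\log(B/\epsilon_*))$.

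Write $Y_l=\langle\theta_t,\phi_l\rangle+E_l$ with $|E_l|\le2\tau$. The answer differs from $\langle\theta_t,\phi\rangle$ by

$$\Big|-\mu\,\phi^\top\Sigma^{-1}\theta_t+\sum_l(\phi^\top\Sigma^{-1}\phi_l)E_l\Big|\le\sqrt\mu\,B+2\tau\sqrt D.$$

Here we used the Cauchy–Schwarz inequality and $\sum_l(\phi^\top\Sigma^{-1}\phi_l)^2\le\phi^\top\Sigma^{-1}\phi\le1$. Adding the approximation error $\tau$ gives total error at most $\epsilon_*/2$. So this is a $(D,\tau,C)$-learner with polynomial $C$, and Theorem 4.1 applies. □
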